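\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\sh}{\operatorname{sh}}
\allowdisplaybreaks

\begin{document}
\title{Log-Normal Error Tails in Filtering of 2-D Systems\\ with Asynchronous Delays and Bit Flips}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the lightest achievable tail of the filtering error is studied for two-dimensional systems whose measurements are encoded jointly and sent, without feedback, over several binary symmetric channels with asynchronous delays. The plant is a detectable, linear, shift-invariant Fornasini--Marchesini model with bounded disturbances acting on every state component. First, the region of capacities and delays for which some moment of the error can be kept bounded is determined, except for its boundary. Then the optimal tail inside this region is examined. Suppose that the plant is exponentially unstable but that both state matrices have spectral radius at most one. The optimal tail is shown to be log-normal, $\exp(-\Theta(\ln^2t))$, so all moments can be bounded despite the bit flips. This is impossible for an exponentially unstable one-dimensional plant. As the word lengths grow, the optimal constant in the exponent is asymptotic to $\beta_0/(4\Lambda)$. Here $\beta_0$ is the total zero-rate error exponent of the channels, and $\Lambda$ is the maximum of $\ln|z_1|\ln|z_2|$ over the zeros of the characteristic polynomial in the unit bidisc. If a state matrix has spectral radius above one, the optimal tail is a power law, whose exponent is found in the same limit. The codes are obtained by an existence argument and are not claimed to be efficient.
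\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{wo}-dimensional (2-D) systems describe signals that evolve along two independent indices, such as images and discretized transport processes. A standard description is the second Fornasini--Marchesini (FM-II) model \cite{FM}, which has one state matrix for each direction. Such a model can be exponentially unstable even though both matrices are stable; see \cite{BM} for a recent account.

When measurements are sent as binary words, channel noise flips some of the bits. The consequences for one-dimensional (1-D) plants are well understood. In \cite{NE}, the minimal rate over a noiseless channel has been identified as the sum of the logarithms of the moduli of the unstable eigenvalues. In \cite{MS}, an almost surely bounded error under disturbances has been shown to require zero-error capacity, which a binary symmetric channel lacks. In \cite{SM1,SM2}, bounded moments have been tied to anytime reliability, and linear codes with this property have been given in \cite{SH}. A run of $m$ bad channel uses has probability $e^{-O(m)}$ and lets an unstable plant amplify the error exponentially in $m$. The error therefore has at best a power-law tail, and its high moments diverge for every code.

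In 2-D systems a transmission delay has a horizontal and a vertical component. In \cite{CW}, Chen and Wang have combined such asynchronous delays with binary encoding, bit flips and event triggering, and have designed a recursive filter that minimizes a covariance bound over a finite horizon. Asynchronous delays under energy harvesting constraints have been treated in \cite{EH}. The encoder of \cite{CW} is fixed in advance and assumes that the measurements stay in a known range. We know of no earlier result on how much of the damage done by bit flips and delays to a 2-D filter is unavoidable when the encoder may be chosen freely.

This paper studies that problem for detectable linear shift-invariant plants with bounded disturbances, one common encoder and no channel feedback. Three questions arise. 1) Which capacities and delays allow a moment of the error to stay bounded on the whole quadrant? 2) Do bit flips still force a power-law tail? 3) Which quantity of the plant governs the optimal tail? The contributions are as follows. {\it 1) The admissible capacities and delays are described by at most three inequalities, the cases of equality being left open. A delay enters only through which of its components vanish (Theorem~\ref{t:region}). 2) Inside this region, the optimal tail for an exponentially unstable plant is log-normal if both state matrices have spectral radius at most one, and is a power law otherwise (Theorem~\ref{t:tail}). 3) In both cases the optimal constant is found up to a factor $1-O(L^{-1/2})$, where $L$ is the shortest word length (Theorem~\ref{t:long}).}

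The reason for the log-normal law is geometric. A disturbance that entered $a$ rows and $b$ columns earlier can be reported in about $ab$ words. If neither state matrix has spectral radius above one, the plant amplifies it only exponentially in $\sqrt{ab}$, up to a polynomial factor.

Several tools are borrowed. Sparse checkpoints come from \cite{SM2}, sequential binning from \cite{CDS}, and the use of the local lemma to construct online codes from \cite{ORS}. The exponents are Gallager's \cite{Gal}, and the lower bound on the tail adapts the zero-rate argument of \cite{SGB}. One of the three thresholds is a Mahler measure, as the entropy formula of \cite{LSW} would suggest.

\section{Problem formulation}
\subsection{System description}
{\it Notations:} $\NN=\{0,1,\dots\}$. A \emph{site} $p=(i,j)\in\ZZ^2$ lies in row $i$ and column $j$. Sites are compared componentwise, and $e_1=(0,1)$, $e_2=(1,0)$. A map between arrays is \emph{causal} if its output at $p$ depends only on its input at sites $\le p$. $\|\cdot\|$ is the maximum norm or the induced matrix norm, $\mathcal E\{\cdot\}$ is expectation, and $a^+=\max(a,0)$. For a square matrix $A$, $h(A)$ is the sum of $(\ln|\mu|)^+$ over its eigenvalues $\mu$. The letter $K$ denotes positive constants. They may depend on the plant, the channels and the design parameters, but not on sites, sets of sites, disturbances or the error level $t$.

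Consider the FM-II model
\begin{equation}\label{plant}
x(p)=A_1x(p-e_1)+A_2x(p-e_2)+w(p),\qquad y(p)=Cx(p)+v(p),\qquad p\in\NN^2,
\end{equation}
where $x(p)\in\RR^n$, $\|w(p)\|\le1$, $\|v(p)\|\le1$, and all signals vanish outside $\NN^2$. Put
\[
\Phi(z)=I-z_1A_1-z_2A_2,\qquad P(z)=\det\Phi(z).
\]
We let $z_\iota$ act on arrays as the shift $\xi\mapsto\xi(\cdot-e_\iota)$ and call $\Phi\xi$ the \emph{input} of $\xi$.

\begin{assumption}\label{a:det}
The matrix $\mathrm{col}\{\Phi(z),C\}$ has rank $n$ whenever $|z_1|,|z_2|\le1$.
\end{assumption}

This is the usual 2-D detectability condition \cite{Bis}. It is in force throughout.

\subsection{Encoding-decoding schemes}
There are $N+1$ channels, indexed by $s=0,\dots,N$. At each site $p\in\NN^2$ the encoder sends a word $X_s(p)$ of $L_s\ge1$ bits over channel $s$. The words are causal functions of $y$. Channel $s$ flips each bit with probability $\varrho_s\in(0,\frac12)$, and all flips are independent. It has a delay $d_s=(\imath_s,\jmath_s)\in\NN^2$, so the estimate $\hat x(p)$ is a function of the received versions of the words $X_s(p')$ with $p'\le p-d_s$.

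A \emph{scheme} consists of an encoder and an estimator. They may share randomness, although the schemes constructed below are deterministic. The \emph{tail} of a scheme is
\[
T(t)=\sup_{w,v}\ \sup_{p\in\NN^2}\ \Pr\{\|x(p)-\hat x(p)\|>t\}.
\]
The best power-law exponent and the best log-normal exponent are
\[
\alpha^*=\sup_{\text{schemes}}\liminf_{t\to\infty}\frac{-\ln T(t)}{\ln t},\qquad
\kappa^*=\sup_{\text{schemes}}\liminf_{t\to\infty}\frac{-\ln T(t)}{\ln^2t}.
\]

\begin{remark}
The channels and the form of the delays follow \cite{CW}, but the delays need not be ordered here. Unlike in \cite{CW}, the plant is linear and shift-invariant, the disturbances are bounded, and one encoder feeds all channels before the delays occur.
\end{remark}

\subsection{Characteristic quantities}
For $\iota=1,2$, let $\lambda_\iota$ be the spectral radius of $A_\iota$ and let $h_\iota=h(A_\iota)$. Define
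\[
h_0=\int_{|z_1|=|z_2|=1}\ln|P(z)|,\qquad
\Lambda=\sup\{\ln|z_1|\,\ln|z_2| : P(z)=0,\ 0<|z_1|,|z_2|<1\},
\]
where the integral uses the uniform probability measure and $\sup\emptyset=0$. By Jensen's formula, $h_0$ is the mean of $h(A_1+\omega A_2)$ over $|\omega|=1$, and $h_0\ge\max(h_1,h_2)$. The plant is called \emph{exponentially unstable} if $P$ has a zero in the open unit bidisc. When $\lambda_1,\lambda_2\le1$, this means $\Lambda>0$.

Group the channels as $\mathcal N_0=\{0,\dots,N\}$, $\mathcal N_1=\{s:\imath_s=0\}$ and $\mathcal N_2=\{s:\jmath_s=0\}$, and put
\[
\mathcal I=\{0\}\cup\{\iota\in\{1,2\}:\lambda_\iota\ge1\}.
\]
One channel use has capacity $c(\varrho)=\ln2+\varrho\ln\varrho+(1-\varrho)\ln(1-\varrho)$ and zero-rate exponent $\beta(\varrho)=-\frac14\ln(4\varrho(1-\varrho))$. Gallager's random coding and expurgated functions are combined into
\[
E(\varrho,r)=\begin{cases}
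r\ln2-(1+r)\ln\big(\varrho^{1/(1+r)}+(1-\varrho)^{1/(1+r)}\big),&0<r\le1,\\
-r\ln\big(\tfrac12+\tfrac12e^{-2\beta(\varrho)/r}\big),&r>1.
\end{cases}
\]
Note that $E(\varrho,r)/r\to c(\varrho)$ as $r\to0$. For $\iota=0,1,2$, set
\[
c_\iota=\sum_{s\in\mathcal N_\iota}L_sc(\varrho_s),\qquad
\beta_\iota=\sum_{s\in\mathcal N_\iota}L_s\beta(\varrho_s),\qquad
g_\iota(r)=\sum_{s\in\mathcal N_\iota}L_sE(\varrho_s,r)-rh_0 .
\]

\section{Preliminaries}
\subsection{Local estimate and impulse response}
\begin{lemma}\label{l:obs}
There is a causal linear function $\bar x$ of $y$ with $\|\bar x(p)-x(p)\|\le K$ for all $p$.
\end{lemma}
\begin{IEEEproof}
The power series in $z_1,z_2$ with absolutely summable coefficients form a Banach algebra whose maximal ideals are the points of the closed bidisc. By Assumption~\ref{a:det}, the $n\times n$ minors of $\mathrm{col}\{\Phi,C\}$ generate the unit ideal. Cramer's rule gives matrices $\Psi_1,\Psi_2$ over this algebra with $\Psi_1\Phi+\Psi_2C=I$, and we may take real parts of their coefficients. Then $\bar x=\Psi_2y$ satisfies $x-\bar x=\Psi_1w-\Psi_2v$.
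\end{IEEEproof}

The input of $\bar x$ is thus bounded by a constant $K_0$. Let $\mathcal X$ be the set of arrays that vanish outside $\NN^2$ and have input bounded by $K_0$. To construct a scheme, it suffices to convey an array $\bar x\in\mathcal X$ that the encoder knows causally.

The impulse response $G$ is defined by
\begin{equation}\label{G}
\sum_{a+b=k}G(a,b)z_2^az_1^b=(z_1A_1+z_2A_2)^k,\qquad k\in\NN,
\end{equation}
and $G=0$ outside $\NN^2$. In particular $\|G(a,b)\|\le e^{K(a+b)}$. Let $Y\subseteq\NN^2$ be nonempty and closed under decreasing the coordinates. If $Y$ is finite, or if $\xi$ vanishes outside $\NN^2$, then
\begin{equation}\label{green}
\xi(p)=\sum_{u\in Y}G(u)(\Phi\xi)(p-u)+\sum_{\iota=1}^2\ \sum_{u\in Y,\ u+e_\iota\notin Y}G(u)A_\iota\,\xi(p-u-e_\iota).
\end{equation}
To see this, expand $\Phi\xi$ and use $G(u)=G(u-e_1)A_1+G(u-e_2)A_2$ for $u\ne0$.

\begin{lemma}\label{l:growth}
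The impulse response has the following properties.
\begin{enumerate}
\item For fixed $a$ and fixed positive $\lambda\ge\lambda_1$, $\|G(a,b)\|=O\big((b+1)^{n(a+1)}\lambda^b\big)$. The symmetric bound holds for fixed $b$.
\item If $\lambda_1,\lambda_2\le1$, then $\Lambda<\infty$ and $\|G(a,b)\|\le K(1+a+b)^{n-1}e^{2\sqrt{\Lambda ab}}$.
\item If in addition $\Lambda>0$, then for every $\tau\ge1$ there is $(a,b)\in\NN^2$ with
\[
(a+1)(b+1)\le\frac{(\tau+K)^2}{4\Lambda},\qquad \|G(a,b)\|\ge\frac{e^\tau}{K\tau^2}.
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
1) $G(a,b)$ is a sum of at most $(b+1)^a$ products $A_1^{b_0}A_2A_1^{b_1}\cdots A_2A_1^{b_a}$ with $\sum b_k=b$, and $\|A_1^k\|\le K(k+1)^{n-1}\lambda^k$.

2) A zero of $P$ in the bidisc satisfies $(1-|z_1|)^n\le|P(z_1,0)|\le K|z_2|$, and symmetrically. Hence $\ln|z_1|\ln|z_2|\to0$ along zeros that approach an axis. By compactness $\Lambda$ is finite, and it is attained if it is positive.

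For $\nu>0$ put $r_1=e^{-\nu\sqrt\Lambda}$ and $r_2=e^{-\sqrt\Lambda/\nu}$. There is no zero with $|z_1|<r_1$ and $|z_2|<r_2$: off the axes by the definition of $\Lambda$, and on them because $\lambda_1,\lambda_2\le1$. So for $|z_\iota|=r_\iota$ the matrix $z_1A_1+z_2A_2$ has spectral radius at most one. Its norm is at most $\|A_1\|+\|A_2\|$. By Schur triangularization its $k$th power has norm at most $K(k+1)^{n-1}$, uniformly in $\nu$. Cauchy's formula applied to \eqref{G} gives
\[
\|G(a,b)\|\le K(1+a+b)^{n-1}e^{\sqrt\Lambda(\nu b+a/\nu)}.
\]
Take the infimum over $\nu$.

3) Let $z$ attain $\Lambda$, put $\nu_\iota=-\ln|z_\iota|$, and let $\Phi(z)f=0$ with $\|f\|=1$. The complex array $\xi(i,j)=z_2^{-i}z_1^{-j}f$ has zero input. Apply \eqref{green} at $p=0$ with $Y=\{(a,b):\nu_2a+\nu_1b<\tau\}$ to get $1\le K\tau^2e^{-\tau}\max_Y\|G\|$. Every $(a,b)\in Y$ satisfies $4\nu_1\nu_2(a+1)(b+1)\le(\tau+\nu_1+\nu_2)^2$.
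\end{IEEEproof}

\subsection{Diagrams of decoding errors}
A \emph{diagram with corner $p$} is a set $S\subset\NN^2$ of sites $\le p$ such that $p'\in S$ and $p'\le p''\le p$ imply $p''\in S$. For an array $\delta$ vanishing outside $\NN^2$, its \emph{shadow} is the diagram
\[
\sh_p(\delta)=\{p'\le p:\ \delta(p'')\ne0\text{ for some }p''\le p'\}.
\]
The \emph{offsets} $(a,b)=p-p'$ of the sites $p'\in S$ form a Young diagram $p-S$. By the classical bound on the partition function, at most $e^{3\sqrt k}$ diagrams of size $k$ have a given corner. A \emph{hook} is the set of sites with a given value of $\min(a,b)$. A diagram $S$ meets at most $\sqrt{|S|}$ hooks, so it is a disjoint union of at most $2\sqrt{|S|}$ row or column segments.

Fix an integer $J\ge1$ that bounds all components of the delays. Let $u_0=(a_0,b_0)$, where $a_0=J$ if $\lambda_1<1$ and $a_0=0$ otherwise, and $b_0=J$ if $\lambda_2<1$ and $b_0=0$ otherwise. The estimators below use only words sent at sites $\le p^*:=p-u_0$. The next lemma shows that this is harmless.

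\begin{lemma}\label{l:prop}
Let $x,x'\in\mathcal X$ and let $S$ be a diagram with corner $p^*$. If $\|x-x'\|\le K_1$ at all sites $\le p^*$ outside $S$, then, with $K$ depending on $K_1$,
\[
\|x(p)-x'(p)\|\le KW(S),\qquad W(S):=1+\sum_{u\in p-S}\|G(u)\|.
\]
\end{lemma}
\begin{IEEEproof}
Let $Y=(p-S)\cup\{(a,b)\in\NN^2:a<a_0\text{ or }b<b_0\}$. If $Y$ is empty, the claim follows from the hypothesis. Otherwise apply \eqref{green} to $x-x'$. The sum of $\|G\|$ over the two strips is finite by Lemma~\ref{l:growth}(1) and the choice of $u_0$.
\end{IEEEproof}

The next lemma will give codes that work at all sites at once.

\begin{lemma}\label{l:lll}
For each $\epsilon>0$ there is $\eta>0$ with the following property. Attach independent random elements of compact metric spaces to the ordered pairs of sites. For each nonempty diagram $S$, let $\mathcal B_S$ be an open event determined by the pairs in $S\times S$, with $\Pr\{\mathcal B_S\}\le\eta e^{-\epsilon|S|}$. Then some outcome lies in no $\mathcal B_S$.
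\end{lemma}
\begin{IEEEproof}
Put $\omega_S=\eta e^{-\epsilon|S|/2}$. At most $ke^{3\sqrt k}$ diagrams of size $k$ contain a given site. For small $\eta$,
\[
\prod_{S'\cap S\ne\emptyset}(1-\omega_{S'})\ge\exp\Big(-2\eta|S|\sum_{k\ge1}ke^{3\sqrt k-\epsilon k/2}\Big)\ge e^{-\epsilon|S|/2}.
\]
Thus $\Pr\{\mathcal B_S\}\le\omega_S\prod_{S'\cap S\ne\emptyset}(1-\omega_{S'})$, and $\mathcal B_S$ is independent of the family of events with $S'\cap S=\emptyset$. Under these two conditions the Lov\'asz local lemma \cite[Lemma 5.1.1]{AS} states that any finitely many of the events can be avoided together. Compactness completes the proof.
\end{IEEEproof}

\subsection{Reconstruction from delayed messages}
The state is described at two resolutions. The coarse description covers the latest rows and columns, which only some channels deliver. The fine description lags by $(J,J)$ and is shared among all channels.

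For an integer $M\ge2J$, put $D=M^2$ and call the sites of $\Pi=\{(i,j)\in\ZZ^2:M\text{ divides }i+j\}$ \emph{sampled}. Let
\[
\Delta=1+2\max_{k\le M}\sum_{a+b=k}\|G(a,b)\|=e^{O(M)},\qquad
\sigma=\Big(4\sum_{a,b\le2D}\|G(a,b)\|\Big)^{-1}.
\]
Call an array on $\ZZ^2$ \emph{quiet} if its input is bounded by $4\sigma$. Iterating the recursion $k\le M$ times shows that a quiet array satisfies
\begin{equation}\label{step}
\|\xi(p)\|\le1+\frac{\Delta-1}{2}\max_{a,b\ge0,\ a+b=k}\|\xi(p-(a,b))\|.
\end{equation}
For $p\in\Pi$ define
\[
\ell\xi(p)=\big(\xi(p)/\Delta,\ \xi(p-(J,J))\big)\in\RR^{2n}.
\]
Its two halves are the \emph{coarse part} and the \emph{fine part}. A part is \emph{small} if its norm is at most $2$. Finally, let
\[
V_1=\{(i,j)\in[-2D,2D]^2:\ i<0,\text{ or }i=0\text{ and }j<0\},
\]
and let $V_2$ be obtained by exchanging the coordinates.

\begin{lemma}\label{l:count}
Fix $\epsilon>0$ and $\iota\in\{1,2\}$, and let $M$ be large. In each case below, let $\mathcal K$ be the set of integer vectors within distance $2$ of $\ell\xi(0)$ for some quiet $\xi$ that satisfies the stated constraint.
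\begin{enumerate}
\item If the coarse part is small at all sampled $p\le0$, $p\ne0$, then $\mathcal K$ is finite.
\item If both parts are small on $V_\iota\cap\Pi$, then $|\mathcal K|\le e^{M(h_0+\epsilon)}$.
\item If the coarse part is small on $V_\iota\cap\Pi$ and the fine part is small at all sampled $p\le2De_\iota$, then $|\mathcal K|\le e^{M(h_\iota+\epsilon)}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
By symmetry take $\iota=1$. Asymptotic notation refers to $M\to\infty$.

1) By \eqref{step}, $\xi(0)$ and $\xi(-J,-J)$ have norm at most $\Delta^2$. This argument also applies in the other two cases.

2) We superpose many translates and compare with a global count. Let $B=[-J,D-1]^2$. Its boundary consists of the adjacent sites in row $-J-1$ and column $-J-1$. Order the $D^2/M$ sites of $Q=\Pi\cap[0,D-1]^2$ lexicographically. For each $\delta\in\mathcal K$, fix an array $\xi_\delta$ as in the definition of $\mathcal K$.

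For $p=(i,j)\in Q$, let $\xi_{p,\delta}$ be the zero-input solution on $B$ whose boundary values are those of $\xi_\delta(\cdot-p)$ in the rows $\le i$ and zero in the other rows. By \eqref{step} and the constraint on $V_1$, these boundary values are at most $\Delta^2$. By the choice of $\sigma$, $\xi_{p,\delta}$ is within $1$ of $\xi_\delta(\cdot-p)$ in the rows $\le i$ of $B$. Define $\psi_{p,\delta}$ on $Q$ to be $0$ before $p$, $\delta$ at $p$, and $\ell\xi_{p,\delta}$ after $p$. It is within $3$ of $\ell\xi_{p,\delta}$ on $Q$.

For each family $(\delta_p)\in\mathcal K^Q$, form $\sum_p\psi_{p,\delta_p}$. If two families first differ at $p$, their sums differ at $p$ by a nonzero integer vector. Each sum is within $3D^2$ of $\ell\zeta$ for some $\zeta\in\mathcal Z$, where $\mathcal Z$ is the set of zero-input solutions on $B$ with boundary values at most $D^2\Delta^2$. Let $\mathcal C$ be the least number of unit balls covering $\mathcal Z$. Then $|\mathcal K|^{|Q|}\le\mathcal C\,(6D^2+3)^{2n|Q|}$, that is,
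\begin{equation}\label{superpose}
\ln|\mathcal K|\le\frac{M}{D^2}\ln\mathcal C+O(\ln M).
\end{equation}

To bound $\mathcal C$, use monotone convergence to fix $\theta>0$, independent of $M$, such that $\frac12\ln\det(\Phi(z)^*\Phi(z)+\theta^2I)$ has mean less than $h_0+\epsilon/2$ on the torus. Let $\Phi_B$ be the matrix of $\Phi$ on $B$ with zero boundary values. It is triangular with determinant one. Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $\Phi_B^{-1}$. For $\zeta\in\mathcal Z$, the vector $\Phi_B\zeta$ is supported on the first row and column of $B$ and has Euclidean norm $e^{O(M)}$. So $\mathcal Z$ lies in an ellipsoid of dimension $m=O(D)$ with semi-axes at most $e^{O(M)}\varsigma_k$. Covering a circumscribed box by cubes of side $m^{-1/2}$ gives
\[
\mathcal C\le\prod_{k\le m}\big(1+e^{O(M)}\varsigma_k\big)
\le e^{O(MD)}\prod_{\text{all }k}(1+\theta^2\varsigma_k^2)^{1/2}
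=e^{O(MD)}\det(\Phi_B^{\mathrm T}\Phi_B+\theta^2I)^{1/2}.
\]
Passing to periodic boundary conditions changes $\Phi_B^{\mathrm T}\Phi_B+\theta^2I$ by a matrix of rank $O(D)$. Both versions have their eigenvalues between $\theta^2$ and a bound independent of $M$, so by interlacing the log-determinant changes by $O(D)$. The discrete Fourier transform turns the periodic log-determinant into a Riemann sum on the torus. Hence $\ln\mathcal C\le D^2(h_0+\epsilon/2+o(1))$, and \eqref{superpose} gives the claim.

3) The fine part of a vector in $\mathcal K$ takes at most $9^n$ values. By \eqref{step}, $\|\xi\|\le\Delta$ at all sites $\le(-J,J)$. We claim that
\[
\|\xi(-a,j)\|\le M^{O(1)}\Delta\qquad\text{for }1\le a\le J,\quad a-M\le j\le a.
\]
This holds for $a=J$. Assume it for $a+1$. On the stated segment, row $-a$ obeys a 1-D recursion with matrix $A_1$ and forcing at most $M^{O(1)}\Delta$. Both endpoints lie in $V_1\cap\Pi$, so the values there are at most $2\Delta$. Solve forward on the spectral subspace of the eigenvalues of modulus at most one, and backward on the complementary spectral subspace. The matrix powers involved grow at most polynomially, which proves the claim.

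Now solve row $0$ forward from $(0,-M)\in V_1\cap\Pi$. The component of $\xi(0)/\Delta$ belonging to the eigenvalues of modulus $\mu$ is at most $M^{O(1)}\max(1,\mu)^M$. Comparing volumes gives $|\mathcal K|\le M^{O(1)}e^{Mh_1}$.
\end{IEEEproof}

\begin{lemma}\label{l:source}
Consider at most $N+1$ streams with delays $0\le d'_s\le(J,J)$ and rates $R_s>0$. Suppose that
\[
\bar R_0:=\sum_sR_s>h_0,\qquad \bar R_\iota:=\sum_{s:\ d'_s\in\NN e_\iota}R_s>h_\iota\quad(\iota=1,2).
\]
Then there are an integer $M$ and causal maps $x\mapsto\mu_s[x]$ on $\mathcal X$ with the following properties. The array $\mu_s[x]$ consists of $k_s=\lfloor MR_s/\ln2\rfloor$ bits at each site of $(\Pi-d'_s)\cap\NN^2$. If $\mu_s[x]$ and $\mu_s[x']$ agree at all sites $\le p-d'_s$ for every $s$, then $\|x(p)-x'(p)\|\le K$.
\end{lemma}
\begin{IEEEproof}
Choose $\epsilon>0$ with $\bar R_\iota\ge h_\iota+4\epsilon$ for $\iota=0,1,2$. Take $M$ so large that Lemma~\ref{l:count} holds, $(N+1)\ln4\le\epsilon M$, and $MR_s\ge\ln4$ for all $s$. Rescale $\mathcal X$ so that its inputs are bounded by $\sigma$. Let $q[x]=\lfloor\ell x\rfloor$ on $\Pi$ and $q[x]=0$ elsewhere.

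{\it Step 1: Counting differences.} Fix diagrams $S_0\subseteq S$ with corner $p$. Split $S\setminus S_0$ into the set $S_1$ of sites with offsets $b\ge a$ and the rest $S_2$. Consider the differences $q[x]-q[x']$ with $x,x'\in\mathcal X$, restricted to sites $\le p$. Let $\mathcal D(S_0,S)$ contain those that have shadow $S$ and whose fine part has shadow $S_0$. We claim that
\begin{equation}\label{diff}
\ln|\mathcal D(S_0,S)|\le\sum_{\iota=0}^2(h_\iota+\epsilon)|S_\iota|+K\sqrt{|S|}.
\end{equation}

List the sampled sites of $S\setminus S_0$ first and those of $S_0$ afterwards. Within each group, sort by decreasing $\min(a,b)$ and then by decreasing $\max(a,b)$. We bound the number of possible values at a listed site $p'$, given the earlier values. The difference of two elements of $\mathcal D(S_0,S)$ is within $2$ of $\ell\xi$, where $\xi$ is a signed sum of four members of $\mathcal X$ and hence quiet. Suppose the two elements agree before $p'$. Then, among the sampled sites $\le p$, both parts of $\ell\xi$ are small at those outside $S$ or listed earlier, and the fine part is small at those outside $S_0$. Let $(a,b)$ be the offset of $p'$, and apply Lemma~\ref{l:count} after translation by $p'$.
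\begin{itemize}
\item Every other sampled site $\le p'$ is outside $S$ or listed earlier. So case 1 always applies.
\item Let $b>a+2D$. The sites of $p'+V_1$ are $\le p$, and each has a larger minimal offset than $p'$, or the same minimal and a larger maximal offset. If $p'\in S_0$, case 2 therefore applies. If $p'+2De_1\notin S_0$, then no site $\le p'+2De_1$ lies in $S_0$, and case 3 applies with $\iota=1$.
\item The situation for $a>b+2D$ is symmetric, with $\iota=2$.
\end{itemize}
Each hook contains only $O(D)$ listed sites covered by neither case 2 nor case 3. Each $S_\iota$ is a union of at most $2\sqrt{|S|}$ segments, so it has $|S_\iota|/M+O(\sqrt{|S|})$ sampled sites. Multiplying the bounds gives \eqref{diff}.

{\it Step 2: Binning.} Let $\vartheta^{\rm c}_s(p',p'')$ and $\vartheta^{\rm f}_s(p',p'')$ be independent and uniform on $(\RR/\ZZ)^n$. For an integer array $q$ with coarse part $q^{\rm c}$ and fine part $q^{\rm f}$, and for $p'\in\Pi$, put
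\[
\phi_s(q;p')=\sum_{p''\le p'-d'_s}\vartheta^{\rm c}_s(p',p'')\cdot q^{\rm c}(p'')+\sum_{p''\le p'}\vartheta^{\rm f}_s(p',p'')\cdot q^{\rm f}(p'')\ \in\RR/\ZZ .
\]
Let $\mu_s[x](p'-d'_s)$ be the first $k_s$ binary digits of $\phi_s(q[x];p')$. Since $d'_s\le(J,J)$, this map is causal, and the sum is zero when $p'-d'_s\notin\NN^2$.

Let $\mathcal B_S$ be the following open event: for some $S_0$ and some $\delta\in\mathcal D(S_0,S)$, the distance from $\phi_s(\delta;p')$ to $0$ is less than $2^{-k_s}$ for all $s$ and all $p'\in S\cap\Pi$. It is determined by the pairs in $S\times S$. For fixed $\delta$ the variables $\phi_s(\delta;p')$ are independent. Such a variable is uniform if $p'\in S_0$ or $p'-d'_s\in S$, and then it meets the condition with probability at most $4e^{-MR_s}$. For $\iota=1,2$ and $d'_s\in\NN e_\iota$, we have $p'-d'_s\in S$ for all but $J$ sites of each segment of $S_\iota$. So $\delta$ meets all the conditions with probability at most
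\[
\exp\Big(-\sum_{\iota=0}^2(\bar R_\iota-\epsilon)|S_\iota|+K\sqrt{|S|}\Big).
\]
There are at most $e^{K\sqrt{|S|}}$ choices of $S_0$. With \eqref{diff} this gives $\Pr\{\mathcal B_S\}\le e^{-2\epsilon|S|+K\sqrt{|S|}}$. By Lemma~\ref{l:lll}, for some $k_*$ we can fix the coefficients so that no $\mathcal B_S$ with $|S|\ge k_*$ occurs.

{\it Step 3: Reconstruction.} If the messages of $x$ and $x'$ agree as stated, then $|\sh_p(q[x]-q[x'])|<k_*$. So for some $k\in[k_*,k_*+M)$ the sites with offsets $a+b=k$ are sampled and lie outside the shadow. There $\|x-x'\|\le\Delta$. Iterating the recursion $k$ times bounds $\|x(p)-x'(p)\|$.
\end{IEEEproof}

\subsection{Effects of bit flips}
\begin{lemma}\label{l:channel}
Consider message arrays with $\lfloor MR/\ln2\rfloor$ bits at each site in $\NN^2$ of a translate of $\Pi$. Fix a set $\mathcal M$ of channels, vectors $d'_s\in\NN^2$, and $r,\epsilon>0$. For a diagram $S$ with corner $p$, put
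\[
\Gamma(S)=\sum_{u\in p-S}\Big(\sum_{s\in\mathcal M:\ d'_s\le u}L_sE(\varrho_s,r)-rR\Big).
\]
There is a causal binary linear code with the following property, for all $p$, $S$ and $\mu$. Send the message array $\mu$, and observe the received versions of $X_s(p')$ for $s\in\mathcal M$ and $p'\le p-d'_s$. The probability that some $\mu'$ with $\sh_p(\mu'-\mu)=S$ has likelihood at least that of $\mu$ is at most $Ke^{-\Gamma(S)+\epsilon|S|}$.
\end{lemma}
\begin{IEEEproof}
Let $X_s(p')=\sum_{p''\le p'}H_s(p',p'')\mu(p'')$ modulo $2$, with independent uniform binary matrices $H_s(p',p'')$. By linearity, the probability $\pi(S)$ in question does not depend on $\mu$. It depends only on the matrices indexed by $S\times S$. Up to the corner, there are at most $Z=\exp(R|S|+K\sqrt{|S|})$ differences $\delta$ with shadow $S$. The codeword $X(\delta)$ of each vanishes at the observed positions outside $S$ and is uniform on those in $S$. Let $m_s$ be the number of observed bits of channel $s$ in $S$, let $m=\sum m_s$, and let $f$ be the law of the flip pattern $\zeta$ on these bits.

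If $r\le1$, then
\[
\pi(S)\le\sum_\zeta f(\zeta)\Big[\sum_\delta\big(f(\zeta+X(\delta))/f(\zeta)\big)^{1/(1+r)}\Big]^r .
\]
Averaging over the code and using Jensen's inequality,
\[
\mathcal E\{\pi(S)\}\le Z^r2^{-mr}\Big(\sum_\zeta f(\zeta)^{1/(1+r)}\Big)^{1+r}=Z^re^{-\sum_sm_sE(\varrho_s,r)}=:\bar\pi(S).
\]
If $r>1$, the Bhattacharyya bound gives $\pi(S)\le\sum_\delta\exp(-2\sum_s\beta(\varrho_s)|X_s(\delta)|)$, where $|X_s(\delta)|$ counts the observed ones. Take the power $1/r$ term by term and average to get $\mathcal E\{\pi(S)^{1/r}\}\le\bar\pi(S)^{1/r}$.

In both cases $\mathcal E\{(\pi/\bar\pi)^\theta\}\le1$ with $\theta=\min(1,1/r)$. By Markov's inequality and Lemma~\ref{l:lll}, some code has $(\pi(S)/\bar\pi(S))^\theta\le\eta^{-1}e^{\theta\epsilon|S|/2}$ for every nonempty $S$. Since $\bar\pi(S)=e^{-\Gamma(S)+K\sqrt{|S|}}$, the claim follows.
\end{IEEEproof}

The last lemma limits what any scheme can do. For $u=(a,b)\in\NN^2$, put
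\[
\Xi(u)=\sum_sL_s\beta(\varrho_s)(a+1-\imath_s)^+(b+1-\jmath_s)^+ .
\]

\begin{lemma}\label{l:two}
Let the $w(p)$ be independent and uniform on $[-1,1]^n$, and let $v=0$. If $\|G(u)\|\ge4nt(\Xi(u)+1)$, then every scheme satisfies, at every site $p\ge u$,
\[
\Pr\{\|x(p)-\hat x(p)\|>t\}\ge\exp\big(-\Xi(u)-K\sqrt{\Xi(u)+1}\big).
\]
\end{lemma}
\begin{IEEEproof}
Write $\Xi=\Xi(u)$. Condition on the randomness of the scheme and on all disturbances except $w(p-u)$. Draw two independent values $\omega,\omega'$ of $w(p-u)$. Among the words available at $p$, only the $X_s(p')$ with $p-u\le p'\le p-d_s$ can depend on this value. Let $U$ be the number of these bits on which the two encodings differ, a bit of channel $s$ being counted with weight $2\beta(\varrho_s)$.

Two independent identically distributed bits differ with probability at most $\frac12$. Hence $\mathcal E\{U\}\le\Xi$ and $\Pr\{U\le\Xi+1\}\ge1/(\Xi+1)$. Some entry of $G(u)$ has modulus at least $\|G(u)\|/n$, so
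\[
\Pr\{\|G(u)(\omega-\omega')\|\le2t\}\le\frac{2nt}{\|G(u)\|}\le\frac1{2(\Xi+1)}.
\]
With probability at least $1/(2\Xi+2)$, therefore, $U\le\Xi+1$ and the two states at $p$ are more than $2t$ apart.

For such a pair, let $f,f'$ be the two laws of the received bits. No estimate is within $t$ of both states, so the two error probabilities add up to at least
\[
\sum\min(f,f')=\sum\sqrt{ff'}\,e^{-|\ln(f/f')|/2}.
\]
The measure $\sqrt{ff'}$ has mass $e^{-U}$. After normalization, $\ln(f/f')$ is a sum of independent symmetric terms with total variance at most $KU$. By Jensen's inequality the last sum is at least $e^{-U-K\sqrt U}$. Average over $\omega,\omega'$ and absorb the factor $1/(4\Xi+4)$ into the square-root term.
\end{IEEEproof}

\section{Main results}
\subsection{Admissible capacities and delays}
\begin{theorem}\label{t:region}
Consider the system \eqref{plant} under Assumption~\ref{a:det}.
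\begin{enumerate}
\item Suppose that
\begin{equation}\label{region}
c_\iota>h_\iota\quad\text{for all }\iota\in\mathcal I.
\end{equation}
Then $\alpha^*>0$. If also $\lambda_1,\lambda_2\le1$, then $\kappa^*>0$, so a single scheme keeps every moment of the error bounded.
\item Suppose that $c_\iota<h_\iota$ or $\mathcal N_\iota=\emptyset$ for some $\iota\in\mathcal I$. Then every scheme has $T(t)\ge1/(K\ln t)$ for large $t$, so no moment of positive order is bounded.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
1) Put $d'_s=(d_s-u_0)^+$, componentwise. If $\lambda_\iota\ge1$, the channels with $d'_s\in\NN e_\iota$ are those of $\mathcal N_\iota$. If $\lambda_\iota<1$, they are all the channels, and $h_\iota=0$. By \eqref{region}, Lemma~\ref{l:source} therefore applies with some rates $R_s<L_sc(\varrho_s)$. Send $\mu_s[\bar x]$ over channel $s$ alone, using the code of Lemma~\ref{l:channel} for zero delay. Choose $r$ and $\epsilon$ so small that $L_sE(\varrho_s,r)-rR_s>2\epsilon$.

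At site $p$, the words of channel $s$ have arrived from all sites $\le p_s:=p^*-d'_s$, because $p_s\le p-d_s$. Let $\hat\mu_s$ be the maximum likelihood message array on these sites. For $x'\in\mathcal X$ put
\[
Z(x')=\sum_s\big|\sh_{p_s}(\hat\mu_s-\mu_s[x'])\big|.
\]
Summing Lemma~\ref{l:channel} over diagrams gives $\Pr\{Z(\bar x)>k\}\le Ke^{-k/K}$. The estimator picks $x'$ minimizing $Z$ and sets $\hat x(p)=x'(p)$.

The shadow of a sum lies in the union of the shadows. Hence the diagram
\[
S=\bigcup_s\big(\sh_{p_s}(\mu_s[\bar x]-\mu_s[x'])+d'_s\big),
\]
which has corner $p^*$, has size at most $2Z(\bar x)$. By Lemma~\ref{l:source}, $\|\bar x-x'\|\le K$ at every site $\le p^*$ outside $S$. By Lemmas~\ref{l:obs} and \ref{l:prop}, the error at $p$ is at most $KW(S)$. Every $(a,b)\in p-S$ satisfies
\begin{equation}\label{area}
(a+1)(b+1)\le(J+1)^2|S|.
\end{equation}
Thus $\ln W(S)\le K|S|$ in general. If $\lambda_1,\lambda_2\le1$, then $\ln W(S)\le K\sqrt{|S|}$ by Lemma~\ref{l:growth}(2). This proves both claims.

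2) Take $v=0$ and $t\ge1$. The case $\iota=2$ is symmetric to $\iota=1$.

Suppose that $\mathcal N_1=\emptyset$ and $\lambda_1\ge1$. Then $\hat x(0,m)$ uses no data. The possible values of $x(0,m)$ form a convex set of diameter at least $\frac1n\sum_{k\le m}\|A_1^k\|\ge(m+1)/n$. For large $m$ it contains arbitrarily many points at mutual distance at least $3t$, so $T(t)=1$.

The other cases use a volume argument. Let $A$ be a real $k\times k$ matrix. The image of the unit cube under $A^m$ contains a box whose half-sides are the singular values of $A^m$ divided by $\sqrt k$. Place a grid of spacing $3t\sqrt k$ in this box. By Weyl's inequality between singular values and eigenvalues, the grid has at least
\begin{equation}\label{pack}
e^{mh(A)}(2kt)^{-k}
\end{equation}
points, and they are $3t$-separated in the maximum norm. Let $f$ be uniform on a set of preimages, one for each grid point. Any estimate within $t$ of $A^mf$ identifies $f$.

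If $c_1<h_1$, take $A=A_1$, $w(0,0)=f$ and $w=0$ elsewhere. The estimate of $x(0,m)=A_1^mf$ depends on channel uses of total capacity at most $(m+1)c_1$. Fano's inequality and $m\to\infty$ give $T(t)\ge1-c_1/h_1$.

If $c_0<h_0$, let $A$ act on $\nu$-periodic sequences in $\RR^n$ by $(Af)_k=A_1f_k+A_2f_{k-1}$. Then
\[
h(A)=\sum_{\omega^\nu=1}h(A_1+\omega A_2)=\nu(h_0+o(1)).
\]
Put $w(k,\nu+m-k)=f_k$ for $0\le k\le\nu+m$, and $w=0$ elsewhere. The $\nu$ states $x(k,\nu+2m-k)$, $m\le k<\nu+m$, are the components of $A^mf$. Their estimates depend on $f$ only through words sent at no more than $(m+1)(\nu+m)$ sites. Take $m=\lceil\theta\ln t\rceil$ and $\nu=\theta m$, with $\theta$ a fixed integer. As $t\to\infty$, the logarithm of \eqref{pack} is at least $m\nu(h_0-n/\theta-o(1))$, while the total capacity is at most $m\nu c_0(1+1/\theta+o(1))$. For large $\theta$, Fano's inequality and a union bound give $\nu T(t)\ge1/K$.
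\end{IEEEproof}

\begin{remark}
If $\lambda_1,\lambda_2<1$, condition \eqref{region} does not involve the delays. If $\lambda_1\ge1$, delaying every channel by a single row makes estimation impossible at any capacity. Under the ordering assumed in \cite{CW}, $\mathcal N_1=\mathcal N_2=\{0\}$. Then \eqref{region} says that the total capacity exceeds $h_0$ and that the capacity of the undelayed channel exceeds $\max(h_1,h_2)$.
\end{remark}

\subsection{The optimal tail}
\begin{theorem}\label{t:tail}
Consider the system \eqref{plant} under Assumption~\ref{a:det}. Call $r>0$ \emph{feasible} if $g_\iota(r)>0$ for all $\iota\in\mathcal I$.
\begin{enumerate}
\item Let $\lambda_1,\lambda_2\le1$ and $\Lambda>0$. Every scheme satisfies
\[
T(t)\ge\exp\Big(-\Big(\frac{\beta_0}{4\Lambda}+o(1)\Big)\ln^2t\Big)\qquad(t\to\infty).
\]
Hence $0<\kappa^*<\infty$ under \eqref{region}. For every feasible $r$,
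\[
\frac{g_0(r)}{4\Lambda}\le\kappa^*\le\frac{\beta_0}{4\Lambda}.
\]
\item Let $\max(\lambda_1,\lambda_2)>1$. Every scheme satisfies $T(t)\ge t^{-\beta_\iota/\ln\lambda_\iota-o(1)}$ for each $\iota$ with $\lambda_\iota>1$. Hence $0<\alpha^*<\infty$ under \eqref{region}. For every feasible $r$,
\[
\min_{\iota:\lambda_\iota>1}\frac{g_\iota(r)}{\ln\lambda_\iota}\le\alpha^*\le\min_{\iota:\lambda_\iota>1}\frac{\beta_\iota}{\ln\lambda_\iota}.
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
{\it Step 1: Bounds for every scheme.} In case 1, take $u$ from Lemma~\ref{l:growth}(3) with $\tau=\ln t+5\ln\ln t$. Then $\Xi(u)\le\beta_0(\tau+K)^2/(4\Lambda)$ and $\|G(u)\|\ge t\ln^3t/K$. In case 2, say with $\lambda_1>1$, take $u=(0,b)$ with $b=\lceil(\ln t+2\ln\ln t)/\ln\lambda_1\rceil$. Then $\Xi(u)\le\beta_1(b+1)$ and $\|G(u)\|\ge t\ln^2t$. In both cases Lemma~\ref{l:two} applies for large $t$ and gives the stated bound. Positivity under \eqref{region} is Theorem~\ref{t:region}.

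{\it Step 2: A scheme for feasible $r$.} Choose $R>h_0$ such that $\gamma_\iota:=g_\iota(r)-r(R-h_0)$ is positive for all $\iota\in\mathcal I$. Since $h_0\ge\max(h_1,h_2)$, Lemma~\ref{l:source} gives a single stream $\mu[\bar x]$ with zero delay and rate $R$. Send it over all channels with the code of Lemma~\ref{l:channel} for $d'_s=(d_s-u_0)^+$.

At site $p$, the estimator picks $x'\in\mathcal X$ whose message array has maximum likelihood given the words from sites $\le p^*-d'_s$, and sets $\hat x(p)=x'(p)$. Let $S=\sh_{p^*}(\mu[\bar x]-\mu[x'])$. By Lemmas~\ref{l:obs}, \ref{l:prop} and \ref{l:source}, the error is at most $KW(S)$.

Consider the contribution to $\Gamma(S)$ of the site $p-(a,b)\in S$. It equals $\gamma_0$ if $a,b\ge J$. It is at least $\gamma_1$ if $a<J\le b$, which can happen only when $1\in\mathcal I$. It is at least $\gamma_2$ if $b<J\le a$, which can happen only when $2\in\mathcal I$. At most $J^2$ sites remain. Put $\gamma=\min_{\iota\in\mathcal I}\gamma_\iota$ and $\bar\Gamma=\Gamma(S)+K$, with $K$ large. For every $(a,b)\in p-S$,
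\begin{equation}\label{cost}
\bar\Gamma\ge\gamma|S|,\qquad \bar\Gamma\ge\gamma_0(a-J)^+(b-J)^+,\qquad
\bar\Gamma\ge\gamma_1b\ \text{ if }1\in\mathcal I,\qquad \bar\Gamma\ge\gamma_2a\ \text{ if }2\in\mathcal I.
\end{equation}
Given $\epsilon\in(0,1)$, choose the code with $\epsilon\gamma/2$ in place of $\epsilon$ in Lemma~\ref{l:channel}. Summing over diagrams gives
\begin{equation}\label{gtail}
\Pr\{\bar\Gamma\ge\tau\}\le Ke^{-(1-\epsilon)\tau}\sum_{k\ge0}e^{3\sqrt k-\epsilon\gamma k/2}\le Ke^{-(1-\epsilon)\tau}.
\end{equation}

{\it Step 3: Size of the error.} The estimates below hold as $\bar\Gamma\to\infty$, uniformly in $S$. By \eqref{area} and \eqref{cost}, $|S|$ and the coordinates of each $(a,b)\in p-S$ are $O(\bar\Gamma)$. Fix a large integer $m>J$. If $a,b\ge m$, then \eqref{cost} gives
\begin{equation}\label{fat}
ab\le(1-J/m)^{-2}\,\bar\Gamma/\gamma_0 .
\end{equation}

In case 1, use \eqref{fat} and Lemma~\ref{l:growth}(2) for $a,b\ge m$. If $\min(a,b)<m$, Lemma~\ref{l:growth}(1) gives $\ln\|G(a,b)\|\le O(\ln\bar\Gamma)$. Since $m$ is arbitrary,
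\[
\ln W(S)\le(2+o(1))\sqrt{\Lambda\bar\Gamma/\gamma_0}.
\]
An error above $t$ thus requires $\bar\Gamma\ge(1-o(1))\gamma_0\ln^2t/(4\Lambda)$. By \eqref{gtail}, $\kappa^*\ge(1-\epsilon)\gamma_0/(4\Lambda)$.

In case 2, for $a,b\ge m$ we have $\ln\|G(a,b)\|\le K(a+b)\le2Kab/m$. By \eqref{fat}, this is an arbitrarily small multiple of $\bar\Gamma$ when $m$ is large. For $a<m$, Lemma~\ref{l:growth}(1) gives $\ln\|G(a,b)\|\le b\ln\max(1,\lambda_1)+O(\ln\bar\Gamma)$, and symmetrically for $b<m$. By \eqref{cost},
\[
\ln W(S)\le(1+o(1))\,\bar\Gamma\max_{\iota:\lambda_\iota>1}\frac{\ln\lambda_\iota}{\gamma_\iota}.
\]
So \eqref{gtail} gives $\alpha^*\ge(1-\epsilon)\min_{\lambda_\iota>1}\gamma_\iota/\ln\lambda_\iota$. Letting $\epsilon\to0$ and $R\to h_0$ completes the proof.
\end{IEEEproof}

\begin{remark}
The lower bounds on $T$ do not depend on worst-case disturbances. By Lemma~\ref{l:two} they hold for independent uniform disturbances, at every site far enough from the axes for the given $t$. At the site $p=u$ the proof does not use causality of the encoder. The bounds therefore also cover encoders with raster-scan memory, such as a hold that is updated in the triggering order of \cite{CW}.
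\end{remark}

\subsection{Dependence on the word lengths}
The two sides of Theorem~\ref{t:tail} agree to leading order for long words.

\begin{theorem}\label{t:long}
Fix the system \eqref{plant} under Assumption~\ref{a:det}, the crossover probabilities and the delays, and suppose that $\mathcal N_\iota\ne\emptyset$ for all $\iota\in\mathcal I$. Let $L=\min_sL_s\to\infty$. If $\lambda_1,\lambda_2\le1$ and $\Lambda>0$, then
\[
\kappa^*=\frac{1-O(L^{-1/2})}{16\Lambda}\sum_{s=0}^NL_s\ln\frac1{4\varrho_s(1-\varrho_s)} .
\]
If $\max(\lambda_1,\lambda_2)>1$, then
\[
\alpha^*=\big(1-O(L^{-1/2})\big)\min_{\iota:\lambda_\iota>1}\ \frac1{4\ln\lambda_\iota}\sum_{s\in\mathcal N_\iota}L_s\ln\frac1{4\varrho_s(1-\varrho_s)} .
\]
\end{theorem}
\begin{IEEEproof}
For $r>1$,
\[
E(\varrho,r)=\beta(\varrho)-r\ln\cosh(\beta(\varrho)/r)\ge\beta(\varrho)-\beta(\varrho)^2/(2r).
\]
Also $\beta_\iota\ge L\min_s\beta(\varrho_s)$ for $\iota\in\mathcal I$. So $g_\iota(\sqrt L)\ge(1-O(L^{-1/2}))\beta_\iota$, and $r=\sqrt L$ is feasible for large $L$. Apply Theorem~\ref{t:tail}.
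\end{IEEEproof}

\begin{remark}
To leading order, a delayed channel is as useful as an undelayed one in the log-normal case. In the power-law case, a channel delayed in both directions contributes nothing to leading order.
\end{remark}

\begin{remark}
As an example, let $n=1$, $C=1$ and $A_1=A_2=\lambda$. For $\frac12<\lambda\le1$ we have $\Lambda=\ln^2(2\lambda)$. Indeed, a zero satisfies $|z_1|+|z_2|\ge1/\lambda$. The elementary inequality $\ln\theta\ln(1-\theta)\le\ln^22$ at $\theta=|z_1|/(|z_1|+|z_2|)$ and the Cauchy--Schwarz inequality give $\sqrt{\ln|z_1|\ln|z_2|}+\ln(1/\lambda)\le\ln2$, with equality at $z_1=z_2=1/(2\lambda)$.

For $\lambda=1$ the impulse response is Pascal's triangle, and $h_0=0.323\ldots$ \cite{Smyth}. Since $c(0.1)=0.368\ldots$, one undelayed bit per site, flipped with probability $0.1$, suffices to bound every moment of the error. For any $\lambda>1$, no choice of word lengths does so.
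\end{remark}

\section{Conclusion}
The limits imposed by bit flips and asynchronous delays have been studied for detectable linear shift-invariant FM-II plants with bounded disturbances and a common encoder. The admissible capacities and delays have been determined apart from the cases $c_\iota=h_\iota$. For exponentially unstable plants, the optimal tail inside this region is log-normal when both state matrices have spectral radius at most one, and a power law otherwise. Its constant has been found to leading order in the word lengths. The exact constant at a fixed word length remains open, as do efficient constructions of the codes and the case of separately encoded sensors.

\begin{thebibliography}{99}
\bibitem{FM} E.~Fornasini and G.~Marchesini, ``Doubly-indexed dynamical systems: State-space models and structural properties,'' \emph{Math. Syst. Theory}, vol.~12, pp.~59--72, 1978.
\bibitem{BM} A.~Bourget and T.~McMillen, ``Stability of doubly indexed discrete linear systems,'' arXiv:2610.36173, 2026.
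\bibitem{NE} G.~N. Nair and R.~J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, vol.~43, no.~2, 2004.
\bibitem{MS} A.~S. Matveev and A.~V. Savkin, ``Shannon zero error capacity in the problems of state estimation and stabilization via noisy communication channels,'' \emph{Int. J. Control}, vol.~80, no.~2, 2007.
\bibitem{SM1} A.~Sahai and S.~Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~8, 2006.
\bibitem{SM2} A.~Sahai and S.~Mitter, ``Source coding and channel requirements for unstable processes,'' arXiv:cs/0610143, 2006.
\bibitem{SH} R.~T. Sukhavasi and B.~Hassibi, ``Error correcting codes for distributed control,'' arXiv:1112.4236, 2011.
\bibitem{CW} Y.~Chen and W.~Wang, ``Event-triggered resilient filtering for 2-D systems with asynchronous-delay: Handling binary encoding decoding with probabilistic bit flips,'' arXiv:2404.16408, 2024.
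\bibitem{EH} ``Minimum-variance recursive state estimation for 2-D systems: When asynchronous multi-channel delays meet energy harvesting constraints,'' arXiv:2405.07443, 2024.
\bibitem{CDS} C.~Chang, S.~Draper, and A.~Sahai, ``Lossless coding for distributed streaming sources,'' arXiv:cs/0610144, 2006.
\bibitem{ORS} R.~Ostrovsky, Y.~Rabani, and L.~J. Schulman, ``Error-correcting codes for automatic control,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, pp.~2931--2941, 2009.
\bibitem{Gal} R.~G. Gallager, ``A simple derivation of the coding theorem and some applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~11, no.~1, pp.~3--18, 1965.
\bibitem{SGB} C.~E. Shannon, R.~G. Gallager, and E.~R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels, I and II,'' \emph{Inf. Control}, vol.~10, 1967.
\bibitem{LSW} D.~Lind, K.~Schmidt, and T.~Ward, ``Mahler measure and entropy for commuting automorphisms of compact groups,'' \emph{Invent. Math.}, vol.~101, pp.~593--629, 1990.
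\bibitem{Bis} M.~Bisiacco, ``On the state reconstruction of 2D systems,'' \emph{Syst. Control Lett.}, vol.~5, 1985.
\bibitem{AS} N.~Alon and J.~H. Spencer, \emph{The Probabilistic Method}, 4th~ed. Wiley, 2016.
\bibitem{Smyth} C.~J. Smyth, ``On measures of polynomials in several variables,'' \emph{Bull. Austral. Math. Soc.}, vol.~23, pp.~49--63, 1981.
\end{thebibliography}
\end{document}
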